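# Sybil-Resilient Parameter Update in Euclidean Space: The Exact Tipping Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahaf, Shapiro, and Talmon showed that a community can safely update one parameter while fewer than a third of its members are fake identities (*sybils*), and left the multidimensional case open. We study repeated updates of $d$ parameters, with Euclidean preferences and full participation, under three requirements. *Safety*: a majority of the genuine agents supports every change. *Liveness*: every outcome is exactly Pareto optimal for the genuine agents. *Stability*: if the genuine ideal points drift by a bounded total amount, then the status quo travels a distance $o(T)$ in $T$ rounds, whatever the sybils do. We prove that the three are compatible if and only if the sybil fraction is below
$$\frac{1}{\lfloor (d+2)^2/4\rfloor+1}.$$
A simple rule that remembers only the status quo attains this bound. For every sybil fraction that admits a live rule, we also determine the least worst-case distance that such a rule, not necessarily safe, must travel. It passes through the orders $T,T^{1/2},T^{1/3},\dots$ at explicit thresholds, and is bounded exactly when the fraction is below $1/(2^d+1)$.

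## 1 Introduction

We start from two facts about online communities. First, some sybils will escape detection, so voting rules must tolerate them. Second, a community governs several quantities at once, such as a fee, an interest rate, and a reserve ratio, and revisits them as opinions change. Sybils can then do harm without ever obtaining an outrageous decision: they can keep the community swinging between reasonable ones.

Shahaf, Shapiro, and Talmon [2019] proposed to defend against sybils by anchoring decisions in the status quo. For a single parameter they gave a rule that is safe and live when the sybil fraction $\sigma$ is below one third, and noted that Byzantine agreement has the same tipping point. They named multidimensional parameter update as an open direction. We find its tipping point for Euclidean preferences, asking for three properties that their rule has on the line: safety, Pareto optimality for the genuine agents (our form of liveness), and stability over time.

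We first consider a single update. The *Nearest-Core Rule* moves the status quo to the nearest point that is Pareto optimal for the genuine agents, whoever they may be. It is safe and live when $\sigma<1/(2d+1)$, and no rule does better (Theorem 1).

We then consider repeated updates. Our main result (Theorem 2) is that the same rule is also stable when $\sigma<1/(\lfloor (d+2)^2/4\rfloor+1)$. From this fraction on, every live rule can be forced to move a constant distance per round, on average, while the genuine votes barely change. The proof rests on a new centerpoint theorem, which gives a point that stays near the core under all small perturbations of the votes.

Finally, we ask how little a live rule can move when safety is not required. We find the exact growth exponent for every $d$ and $\sigma$ (Theorem 3). The table shows three of the resulting thresholds.

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
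|---|---|---|---|---|---|---|
| safe and live | 1/3 | 1/5 | 1/7 | 1/9 | 1/11 | 1/21 |
| safe, live, and stable | 1/3 | 1/5 | 1/7 | 1/10 | 1/13 | 1/37 |
| live, with bounded movement | 1/3 | 1/5 | 1/9 | 1/17 | 1/33 | 1/1025 |

**Related Work.** Meir et al. [2020] extend the model of Shahaf et al. to partial participation, for single decisions on finite sets, referenda, and intervals.

The set we call the core is a Tukey depth region. It is nonempty for $\sigma<1/(d+1)$ by the centerpoint theorem [Rado, 1946], and it is the supermajority core of Greenberg [1979]. It is also the "safe area" of multidimensional Byzantine agreement [Mendes and Herlihy, 2013; Vaidya and Garg, 2013], whose asynchronous threshold is $1/(d+2)$. Our tipping point is of order $1/d^2$, so the match with Byzantine agreement does not extend beyond the line.

The closest earlier work on stability concerns long-lived consensus with faulty sensors [Dolev and Rajsbaum, 2003; Davidovitch et al., 2007; Dolev and Hoch, 2008]. It counts the changes of a binary or multivalued decision, whereas we measure distance in $\mathbb R^d$.

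The sets in Definition 7 are fixed-radius versions of the iterated refinements used for Lipschitz selection [Fefferman and Shvartsman, 2018]. A direct use of Helly's theorem loses a factor of about $d$ at each refinement. Our main lemma shows that the refinements share the $d$ dimensions between them, which yields the exact thresholds. Section 5 uses convex body chasing [Sellke, 2020; see also Argue et al., 2021]. Its bounded case is a short consequence of that result and the Fefferman–Shvartsman theorem. All other proofs use only Helly's theorem and elementary convexity.

## 2 Abstract Model

There are $n$ agents, partitioned into genuine agents $H$ and sybils $S$. The partition is fixed and unknown, and $|S|\le f$ for a known integer $1\le f<n$. We write $\sigma=f/n$.

In round $t=1,2,\dots$, every agent $i$ votes for a point $v_i^t\in\mathbb R^d$, giving a *profile* $V^t$. A genuine agent votes for her current ideal point and prefers points closer to it. Sybils vote arbitrarily. Given an initial status quo $r_0$, a *rule* selects the new status quo $r_t$ after seeing $V^1,\dots,V^t$.

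For a profile $X$ of any set of agents, $X_Q$ denotes the votes of a coalition $Q$. We say that $Q$ *omits $s$* if it contains all but at most $s$ of the agents of $X$. For profiles of the same agents, let $\|X-X'\|=\max_i|x_i-x_i'|$.

### 2.1 Sybil Safety, Liveness, and Stability

Each requirement applies to all histories and to all $H$ with $|H|\ge n-f$.

**Definition 1 (Sybil Safety).** A rule is *safe* if, whenever $r_t\ne r_{t-1}$, more than half of the genuine agents prefer $r_t$ to every other point of the segment $[r_{t-1},r_t]$.

**Definition 2 (Sybil Liveness).** A rule is *live* if no point is ever strictly preferred to $r_t$ by all genuine agents. Equivalently, $r_t\in\operatorname{conv}V^t_H$.

**Definition 3 (Sybil Stability).** The *drift* and the *movement* of a $T$-round history are, respectively,
$$\sum_{t=2}^T\|V_H^t-V_H^{t-1}\|\qquad\text{and}\qquad\sum_{t=1}^T|r_t-r_{t-1}|.$$
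The *unrest* $U(T)$ of a rule is the supremum of its movement over histories with drift at most $1$ in which $r_0$ and all genuine votes lie in the unit ball. The rule is *stable* if $U(T)=o(T)$.

**Remark 1.** For $d=1$, safety says that $r_t$ lies between $r_{t-1}$ and the reality-aware median of the genuine votes, as in Shahaf et al. Their liveness is weaker than ours, since it asks only that the genuine agents can enforce any outcome by coordinating. For $n>3f$, safety and that form of liveness hold trivially in every dimension: move only to a point named by $n-f$ agents. Such a rule is of little use when ideal points differ.

Their Suppress Outer-$\sigma$ rule on the line meets all three of our requirements when $n>3f$. It stays between the $(f+1)$st smallest and the $(f+1)$st largest vote, so it is live. Each update reduces the distance to the genuine median interval by its own length, and this distance grows by at most the drift, so it is stable.

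Stability cannot be had without some memory of the past.

**Observation 1.** *No rule whose outcome is a function of the current profile alone is both live and stable.*

*Proof.* Pass from one unanimous profile in the unit ball to another by changing one vote at a time. By liveness, some change alters the outcome. Let that voter be a sybil who alternates between its two votes forever. ∎

**Definition 4 (Core).** The *core* of a profile $X$ is
$$D(X)=\bigcap_{Q\text{ omits }f}\operatorname{conv}X_Q .$$

**Observation 2.** *A rule is live if and only if it always selects $r_t\in D(V^t)$. Moreover, $D(V_H)\subseteq D(V)$, and a profile of more than $(d+1)f$ votes has a nonempty core.*

*Proof.* Any coalition that omits $f$ may be the genuine one. If $Q$ omits $f$ of all agents, then $Q\cap H$ omits $f$ of $H$. With more than $(d+1)f$ votes, any $d+1$ such coalitions share an agent, so Helly's theorem applies. ∎

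## 3 Sybil-Resilience for One Update

Liveness confines the outcome to the core. The most conservative live rule is therefore the following.

**Definition 5 (Nearest-Core Rule).** For $n>(d+1)f$, the *Nearest-Core Rule* selects the point of $D(V^t)$ nearest to $r_{t-1}$.

**Lemma 1 (Few Votes Beyond the Core).** *If $D(X)\neq\emptyset$, then a convex set $B$ disjoint from $D(X)$ contains at most $df$ votes of $X$.*

*Proof.* Apply Helly's theorem to $B$ and the finitely many hulls that define $D(X)$. Some subfamily of at most $d+1$ sets has empty intersection, and it must include $B$. So every vote in $B$ is omitted by one of at most $d$ coalitions. ∎

**Theorem 1 (Tipping Point of One Update).** *A safe and live rule exists if and only if $n>(2d+1)f$. In that case the Nearest-Core Rule is safe and live.*

*Proof.* Let $n>(2d+1)f$, and suppose that the Nearest-Core Rule moves from $r$ to $y\ne r$. The halfspace $\{x:\langle y-r,x-y\rangle<0\}$ misses the core, so it contains at most $df<|H|/2$ votes. All other agents prefer $y$ to the rest of $[r,y]$.

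If $n\le(d+1)f$, place at most $f$ votes at each vertex of a simplex. The core lies in every facet, so it is empty and no rule is live.

If $(d+1)f<n\le(2d+1)f$, let $r_0=0$ and $a=(1,\dots,1)$. Place $f$ genuine votes at $a-de_j$ for each standard basis vector $e_j$. Place all other votes, including those of $f$ sybils, at $a$. Omitting the $j$th group shows that every core point has $j$th coordinate $1$, so a live rule selects $a$. The $df$ agents in the groups prefer $0$, since their squared distances to $0$ and $a$ are $d^2-d$ and $d^2$. Only $n-(d+1)f\le df$ genuine agents prefer $a$. ∎

## 4 Sybil-Resilient Repeated Update

The core can jump when the votes change slightly. The effect of these jumps is governed by the following numbers.

**Definition 6 (Block Products).** For integers $k\ge1$ and $e\ge0$, let $P_k(e)$ be the maximum of $\prod_{j=1}^k(d_j+1)$ over nonnegative integers $d_1,\dots,d_k$ with sum $e$.

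These numbers are nondecreasing in $k$ and $e$. We have $P_1(d)=d+1$, $P_2(d)=\lfloor(d+2)^2/4\rfloor$, and $P_k(d)=2^d$ for $k\ge d$. Also,
$$P_{k+1}(e)=\max_{0\le b\le e}(b+1)P_k(e-b).\tag{1}$$

**A Sybil Attack.** We split the coordinates into blocks of decreasing scale. Small changes of opinion in the finer blocks then force large moves in the coarser ones.

**Lemma 2 (Forced Unrest).** *Let $k\ge1$ and $n\le(P_{k+1}(d)+1)f$. Every live rule has $U(T)=\Omega(T^{1/k})$, with a constant depending only on $d$ and $k$.*

*Proof.* Choose $d_1,\dots,d_{k+1}$ attaining $P_{k+1}(d)$, with $d_1\ge1$. Write $\mathbb R^d=\prod_j\mathbb R^{d_j}$, with coordinates $y_{j,i}$. A *word* is a sequence of length at most $k+1$ whose $j$th letter lies in $\{0,\dots,d_j\}$. Divide $n-f$ genuine agents into groups of size at most $f$, possibly empty, indexed by the words $\beta$ of length $k+1$. Let $r_0=0$, fix an integer $M\ge1$, and put
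$$c=\frac1{(k+1)^22^d},\qquad \varepsilon_j=cM^{1-j}.$$

*The profiles.* For each word $\alpha$ of length $k$, define a profile $V^\alpha$. In block $j$, group $\beta$ votes $\varepsilon_je_{\beta_j}$ if $\beta$ begins with $\alpha_1\cdots\alpha_{j-1}$, and votes $0$ otherwise. Here $e_0=0$. The $f$ sybils cast the vote prescribed for some $\beta$ with $\beta_1\ne\alpha_1$. All votes lie in the unit ball.

Define affine functions by $g_\emptyset=1$ and, for a word $w$ of length $j-1$,
$$g_{wi}(y)=y_{j,i}/\varepsilon_j\quad(1\le i\le d_j),\qquad g_{w0}=g_w-\sum_{i=1}^{d_j}g_{wi}.$$
Thus $g_w=\sum_{i\ge0}g_{wi}$, and each $g_{wi}$ is $(d/\varepsilon_j)$-Lipschitz.

Let $w$ be a prefix of $\alpha$. By induction on its length, the value of $g_{wi}$ at the vote of group $\beta$ in $V^\alpha$ is $1$ if $\beta$ begins with $wi$, and $0$ otherwise. So $g_{\alpha i}$ vanishes at all votes outside group $\alpha i$, and hence on the core. Summing over $i$ gives
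$$g_\alpha=0\quad\text{on }D(V^\alpha).\tag{2}$$

*The history.* For $|\alpha|=k$, an *$\alpha$-run* is one round with profile $V^\alpha$. For $|w|=j<k$, a *$w$-run* consists of $M$ *cycles*, each made of one $wi$-run for every $i=0,\dots,d_{j+1}$. The history is one $\emptyset$-run. It contains at most $2^dM^j$ runs of words of length $j$, and so at most $2^dM^k$ rounds.

If the words of two consecutive rounds first differ at position $j$, then the genuine votes agree in blocks $1,\dots,j$, and change by at most $kcM^{-j}$. There are at most $2^dM^j$ such transitions. The drift is thus at most $k^22^dc\le1$.

*The movement.* Let $a_k=0$ and $a_j=(d+1)(a_{j+1}+1)$. We claim that if the outcomes within a $w$-run, $|w|=j$, form a path of length $\ell$, then one of them satisfies
$$g_w(y)\le a_j(d/c)M^{j-1}\ell .$$
For $j=k$ this is (2). For $j<k$, some cycle has path length at most $\ell/M$. Let $y$ be any outcome in it. Applying the claim to each $wi$-run of that cycle, and then the Lipschitz bound, gives
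$$g_{wi}(y)\le(a_{j+1}+1)(d/c)M^{j}\cdot\ell/M .$$
Summing over $i$ proves the claim.

For $w=\emptyset$ we obtain $\ell\ge cM/(a_0d)$. Given $T\ge2^d$, take $M=\lfloor(T/2^d)^{1/k}\rfloor$ and repeat the last profile to fill $T$ rounds. ∎

**Remark 2.** The bound holds for every sequence of core points. It therefore applies to randomized rules that are live with probability one, and to rules that know the future. For $k=1$, the movement bound does not use $\varepsilon_2$, so the drift can be made arbitrarily small.

**Points that Survive Perturbation.** To match the attack, we need points that remain near the core when the votes are perturbed. We allow perturbations at several scales, as Section 5 will require. Fix radii $0=\rho_0<\rho_1\le\rho_2\le\cdots$.

**Definition 7 (Robust Cores).** For $C\ge1$, let $K_1^C(X)=D(X)$ and
$$K_{k+1}^C(X)=\{y:\operatorname{dist}(y,K_k^C(X'))\le C\rho_k\text{ whenever }\|X'-X\|\le\rho_k\}.$$

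The distance to the empty set is infinite. These sets are compact and convex, and they grow with $C$. To prove that they are nonempty, we use a weak form of a covering theorem of Kadets [2005].

**Lemma 3 (Covering).** *If $N$ closed convex sets cover a closed ball of radius $(2^N-1)s$, then one of them contains a ball of radius $s$ lying inside that ball.*

*Proof.* Center the ball at $0$ and use induction on $N$. The case $N=1$ is clear. If the last set does not contain the ball of radius $s$ about $0$, then it misses a halfspace $\{x:\langle u,x\rangle\ge s\}$ with $|u|=1$. The other sets then cover the ball of radius $(2^{N-1}-1)s$ about $2^{N-1}su$. ∎

The induction needs a statement about all projections of a robust core. For a linear subspace $W$ of codimension $e$, let $\pi_W$ be the orthogonal projection onto $W$, and let $B_W(z,s)$ be the closed ball in $W$ with center $z$ and radius $s$. Put
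$$I_k^C(X,W)=\bigcap_{Q\text{ omits }P_k(e)f}\pi_W\operatorname{conv}\big(K_k^C(X)\cup X_Q\big).$$

**Lemma 4 (Robust Centerpoints).** *For every $C\ge1$ there is $C'\ge C$, depending only on $C,d,k$, with the following property. For every profile $X$ of more than $P_k(d)f$ votes, every subspace $W$, and every $z\in W$,*
$$B_W(z,C'\rho_{k-1})\subseteq I_k^C(X,W)\quad\Longrightarrow\quad z\in\pi_WK_k^{C'}(X).$$
*In particular, $K_k^{C'}(X)\ne\emptyset$.*

*Proof.* The last assertion is the case $W=\{0\}$, where the hypothesis holds because every $Q$ is nonempty. We use induction on $k$. Write $\pi=\pi_W$, and let $e$ be the codimension of $W$.

For $k=1$, take any $e+1$ coalitions that omit $f$. Their intersection $Q$ omits $P_1(e)f$. The set $\operatorname{conv}(D(X)\cup X_Q)$ lies in each of their hulls, and by hypothesis it meets $\pi^{-1}(z)$. By Helly's theorem in this $e$-dimensional flat, $D(X)$ meets it too.

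Assume the lemma for $k$, and denote its constant $C'$ by $\varphi(C)$. Let $X$ have more than $P_{k+1}(d)f$ votes. Put $\rho=\rho_k$ and $I=I_{k+1}^C(X,W)$, and define
$$C_0=C,\qquad C_N=(2^{N+1}+1)\varphi(C_{N-1}).$$

*Claim.* Suppose that $B_W(z,C_N\rho)\subseteq I$. Then, for any family of at most $N$ profiles $X^i$ within $\rho$ of $X$, some point of $\pi^{-1}(z)$ is within $C_N\rho$ of every $K_k^{C_N}(X^i)$.

The Claim for $N=d+1$, together with Helly's theorem for compact convex sets, proves the lemma for $k+1$ with $C'=C_{d+1}$.

We prove the Claim by induction on $N$. It is trivial for an empty family. For a nonempty family, put
$$\eta=C_{N-1}\rho,\quad C^*=\varphi(C_{N-1}),\quad R=2^{N+1}C^*\rho,\quad L_i=K_k^{C^*}(X^i).$$
The sets $L_i$ are nonempty by the lemma for $k$. Let $o$ minimize $\max_i\operatorname{dist}(o,L_i)$ over $\pi^{-1}(z)$, and let $\delta$ be the minimum. It suffices to show that $\delta\le C_N\rho$. Suppose instead that
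$$\delta>C_N\rho\ge R+\eta .$$

*Step 1: a larger subspace.* For each $i$ attaining the maximum, let $u_i$ be the unit vector from $o$ toward the nearest point of $L_i$. Then
$$\langle u_i,y-o\rangle\ge\delta\qquad\text{for all }y\in L_i.\tag{3}$$
By optimality of $o$, there are a nonempty set $J$ of such indices and weights $\mu_i>0$ with $\sum_{i\in J}\mu_iu_i\in W$. Let
$$W'=W+\operatorname{span}\{u_i:i\in J\},\qquad \pi'=\pi_{W'},\qquad Z=W'\cap W^\perp,\qquad b=\dim Z.$$
Then $W'$ has codimension $e-b$. Call a coalition *large* if it omits $P_k(e-b)f$. For $i\in J$ and large $Q$, define
$$G_{i,Q}=\pi'\operatorname{conv}\big(K_k^{C_{N-1}}(X^i)\cup X^i_Q\big),$$
$$A_i=\{x\in W':\operatorname{dist}(x,G_{i,Q})\le\eta\text{ for all large }Q\}.$$
The sets $A_i$ are closed and convex. Steps 2–4 show that they cover $B_{W'}(\pi'o,R)$. Fix $x$ in this ball, and note that $B_W(\pi x,\eta)\subseteq I$.

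*Step 2: points surrounding $x$.* For each $j\in J$, the Claim for $N-1$ gives a point $y_j$ with $\pi y_j=\pi x$ that is within $\eta$ of $K_k^{C_{N-1}}(X^i)\subseteq L_i$ for all $i\in J\setminus\{j\}$. Put $p_j=\pi'y_j\in x+Z$. For $i\ne j$ we have $p_j\in A_i$ and, by (3),
$$\langle u_i,p_j-x\rangle\ge\delta-\eta-R>0 .$$

Let $\bar u_i=\pi_Zu_i$. These vectors span $Z$, and $\sum\mu_i\bar u_i=0$. By subtracting a multiple of this relation, we can write any nonzero $v\in Z$ as $\sum\nu_i\bar u_i$ with all $\nu_i\ge0$ and some $\nu_j=0$. For this $j$ we get $\langle v,p_j-x\rangle>0$. Hence $x$ is an interior point of $\operatorname{conv}\{p_j:j\in J\}$ relative to $x+Z$. This is also true if $Z=\{0\}$.

*Step 3: a point common to all $A_i$.* By (1), the intersection of any $b+1$ large coalitions omits $P_{k+1}(e)f$. Since $\pi x\in I$, any $b+1$ of the sets
$$\pi'\operatorname{conv}\big(K_{k+1}^C(X)\cup X_Q\big),\qquad Q\text{ large},$$
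have a common point in $x+Z$. By Helly's theorem, all of them contain some $q\in x+Z$.

Every point of $K_{k+1}^C(X)$ is within $C\rho\le\eta$ of $K_k^{C}(X^i)\subseteq K_k^{C_{N-1}}(X^i)$. Every vote in $X$ is within $\rho\le\eta$ of the corresponding vote in $X^i$. Thus $q\in A_i$ for all $i\in J$.

*Step 4: covering $x$.* By Step 2, we can write $x=\sum\alpha_jp_j$ as a convex combination and $q=\sum\beta_jp_j$ as an affine combination. Let $\lambda=\min\{\alpha_j/\beta_j:\beta_j>0\}$, attained at $j=i$. Then
$$x=\lambda q+\sum_{j\ne i}(\alpha_j-\lambda\beta_j)p_j$$
is a convex combination of points of $A_i$. So $x\in A_i$.

*Step 5: the contradiction.* By Lemma 3, some $A_i$ contains a ball $B_{W'}(x^*,2C^*\rho)$ with $|x^*-\pi'o|\le R$. This ball lies within $\eta\le C^*\rho$ of each compact convex set $G_{i,Q}$. Comparing support functions gives
$$B_{W'}(x^*,C^*\rho)\subseteq\bigcap_{Q\text{ large}}G_{i,Q}=I_k^{C_{N-1}}(X^i,W').$$
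Since $\rho\ge\rho_{k-1}$, the lemma for $k$ gives $x^*\in\pi'L_i$. As $u_i\in W'$, inequality (3) yields $\delta\le\langle u_i,x^*-\pi'o\rangle\le R$, a contradiction. ∎

The case $k=2$ is the following centerpoint theorem.

**Corollary 1.** *For every $d$ there is a constant $C$ such that, for every profile $X$ of more than $\lfloor(d+2)^2/4\rfloor f$ votes and every $\rho>0$, some point is within $C\rho$ of $D(X')$ for all $X'$ with $\|X'-X\|\le\rho$.*

**The Tipping Point.** We apply Corollary 1 to the genuine votes. The rule never needs to find the resulting point, which serves only in the analysis.

**Theorem 2 (Tipping Point of Repeated Update).** *A safe, live, and stable rule exists if and only if*
$$n>\big(\lfloor(d+2)^2/4\rfloor+1\big)f .$$
*If this holds, the Nearest-Core Rule is safe and live, and has unrest $O(T^{2/3})$. If it fails, every live rule has unrest $\Omega(T)$. The constants depend only on $d$.*

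*Proof.* The negative part is Lemma 2 with $k=1$. For the positive part, $\lfloor(d+2)^2/4\rfloor\ge2d$, so the rule is safe and live by Theorem 1.

Consider a history as in Definition 3, and let $\rho=T^{-1/3}$. By liveness, all outcomes lie in the unit ball. Split the rounds into *epochs of radius $\rho$*: a new epoch begins whenever the genuine profile is farther than $\rho$ from the first genuine profile of the current epoch. Each new epoch uses up more than $\rho$ of the drift, so there are at most $1+1/\rho$ epochs.

For each epoch, Corollary 1 gives a point $p$ within $C\rho$ of $D(V_H^t)\subseteq D(V^t)$ in all its rounds. In particular, $|p|\le1+C$. We now use the standard estimate for successive projections. Let $\delta_t=|r_t-r_{t-1}|$. Since $\langle r_{t-1}-r_t,\,r_t-y\rangle\ge0$ for all $y\in D(V^t)$,
$$|r_{t-1}-p|^2-|r_t-p|^2\ \ge\ \delta_t^2-2C\rho\delta_t\ \ge\ \tfrac12\delta_t^2-2C^2\rho^2 .$$
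Within an epoch, the left side sums to at most $(2+C)^2$. Therefore
$$\sum_{t=1}^T\delta_t^2\le2(2+C)^2(1+1/\rho)+4C^2\rho^2T\le4\big((2+C)^2+C^2\big)T^{1/3}.$$
The Cauchy–Schwarz inequality gives $\sum_t\delta_t=O(T^{2/3})$. ∎

**Remark 3.** The constant in Corollary 1 grows quickly with $d$, but we may take $C=1$ if $n>(d^2+d+1)f$. In that case Helly's theorem gives a point $p$ in the hull of every coalition that omits $df$ of the genuine profile $X$. Every closed halfspace containing the ball of radius $\rho$ about $p$ then contains more than $df$ votes of any $X'$ with $\|X'-X\|\le\rho$. By Lemma 1 it meets $D(X')$, so the ball cannot be separated from $D(X')$. The proof above now gives $U(T)\le7T^{2/3}$ in every dimension.

## 5 Sybil-Resilience with Least Unrest

With fewer sybils, a live rule can move less. To find out how much less, we let the rule use the whole history and do not require safety. We use two published results.

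**Fact 1** [Sellke, 2020, Theorem 1.1]**.** There is an online algorithm that, given $r_0\in\mathbb R^d$ and nonempty compact convex sets $F_1,F_2,\dots$, selects points $r_t\in F_t$. Its movement in $T$ rounds is at most $d$ times the length of any path $r_0,p_1,\dots,p_T$ with $p_t\in F_t$.

**Fact 2** [Fefferman and Shvartsman, 2018, Theorem 1.2]**.** Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If every restriction of $F$ to at most $2^d$ points has a $1$-Lipschitz selection, then $F$ has a $\gamma$-Lipschitz selection, where $\gamma$ depends only on $d$.

**Definition 8 (Core-Chasing Rule).** For $n>(d+1)f$, the *Core-Chasing Rule* runs the algorithm of Fact 1 on the sets $D(V^t)$.

This rule is live. Recall from the proof of Theorem 1 that no rule is live when $n\le(d+1)f$.

**Theorem 3 (Least Unrest).** *Let $n>(d+1)f$. The following hold with constants depending only on $d$.*

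1. *Suppose that $n\le(2^d+1)f$, and let $k$ be the least positive integer with $n\le(P_{k+1}(d)+1)f$. Every live rule has unrest $\Omega(T^{1/k})$, and the Core-Chasing Rule has unrest $O(T^{1/k})$.*
2. *If $n>(2^d+1)f$, then the Core-Chasing Rule has unrest $O(1)$.*

*Proof.* In part 1 we have $k\le d$, and the lower bound is Lemma 2. For the upper bounds, take a history as in Definition 3 and write $X^t=V_H^t$. By Fact 1 and Observation 2, it suffices to find a short path of points $p_t\in D(X^t)$. These points lie in the unit ball, so each step, including the one from $r_0$, costs at most $2$.

*Part 1.* For $k=1$, every live rule moves at most $2T$. For $k\ge2$, the minimality of $k$ gives $|H|>P_k(d)f$. Put $\theta=T^{-1/k}$ and $\rho_j=\theta^{k-j}$ for $1\le j\le k$. By Lemma 4, there is $C$, depending only on $d$, such that every $K_k^C(X^t)$ is nonempty.

Regard the history as one epoch of level $k+1$. For $j=k,\dots,2$, split each epoch of level $j+1$ into epochs of level $j$ and radius $\rho_{j-1}$, as in the proof of Theorem 2. The epochs of level $1$ are single rounds. The number $n_j$ of epochs of level $j$ satisfies $n_1=T$ and $n_j\le n_{j+1}+1/\rho_{j-1}$ for $2\le j\le k$. Hence
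$$n_j\le \frac{k}{\theta\rho_j}\qquad(1\le j\le k).$$

Give each epoch of level $j\le k$ an *anchor* in $K_j^C(X)$, where $X$ is its first genuine profile. At level $k$, choose any such point. At level $j<k$, Definition 7 lets us choose one within $C\rho_j$ of the parent epoch's anchor. Let $p_t\in D(X^t)$ be the anchor of round $t$ at level $1$.

Suppose that two consecutive rounds lie in the same epoch of level $j+1$ but in different epochs of level $j$. If $j<k$, both of their points are within $kC\rho_j$ of the common anchor. If $j=k$, the points are at most $2$ apart, and $\rho_k=1$. In either case the step costs at most $2kC\rho_j$. The path therefore has length at most
$$2+\sum_{j=1}^k n_j\cdot2kC\rho_j\ \le\ 2+2k^3C\,T^{1/k}.$$

*Part 2.* Let $\tau_t$ be the drift up to round $t$. Consider the pairs $(t,Q)$, where $Q\subseteq H$ omits $f$ of $H$. Let the distance between $(t,Q)$ and $(s,Q')$ be $|\tau_t-\tau_s|$, and put $F(t,Q)=\operatorname{conv}X_Q^t$.

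Since $|H|>2^df$, the coalitions in any $2^d$ pairs share an agent $i$. On these pairs, $(t,Q)\mapsto v_i^t$ is a $1$-Lipschitz selection. Fact 2 gives a $\gamma$-Lipschitz selection on all pairs. Pairs with the same $t$ are at distance zero, so they receive the same point $p_t$, which lies in $D(X^t)$. The resulting path has length at most $2+\gamma$. ∎

**Remark 4.** For ten parameters, $P_2,P_3,P_4$ equal $36,80,144$. The least unrest is of order $T$ for $1/37\le\sigma<1/11$, of order $T^{1/2}$ for $1/81\le\sigma<1/37$, and of order $T^{1/3}$ for $1/145\le\sigma<1/81$. It continues down to $T^{1/9}$, and becomes bounded for $\sigma<1/1025$.

## 6 Discussion

On the line, one third is the threshold for a safe update, for stability, and for bounded movement alike. In $d$ dimensions these thresholds separate, to orders $1/d$, $1/d^2$, and $2^{-d}$. The status quo remains an effective anchor: one sybil destabilizes every live rule that depends only on the current votes, while a rule that remembers just the status quo is stable whenever any live rule is. Several questions remain.

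**Safety with least unrest.** We do not claim that the Core-Chasing Rule is safe, or that the exponent $2/3$ is tight for the Nearest-Core Rule. The least unrest of safe rules below the tipping point is open.

**Approximate liveness.** Our lower bounds use exact Pareto optimality. Allowing outcomes within a fixed distance of the genuine hull would introduce a trade-off between that distance and the unrest.

**Further preferences.** We assumed sincere genuine agents with Euclidean preferences, all of whom vote. For general convex preferences the core need not be convex, so Lemma 4 would need a different proof.
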